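# Decoding Stacked Denoising Autoencoders without Injectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relation between stacking and composing denoising autoencoders is revisited. The decoding theorem of Sonoda and Murata identifies the two when the encoders and decoders are injective on the data. For compactly supported data in $\mathbb R^m$, we remove this hypothesis. Every stack, whatever its width and depth, is conjugate almost everywhere to a composition of kernel denoising autoencoders in $\mathbb R^{m+1}$, and topologically conjugate to one in $\mathbb R^{2m+1}$. Neither dimension can be lowered in our theorem. We also determine the closure of the set of decoded stacks: three layers reach every continuous map into a natural convex hull, and two do not. Finally, a stack in integral representation converges to a Langevin semigroup below an explicit critical depth and collapses above it.

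## 1 Introduction

A denoising autoencoder (DAE) is a network trained to recover data from a corrupted copy [Vincent et al., 2008]. There are two ways to make it deep. *Stacking* trains the next DAE on the hidden layer of the previous one [Vincent et al., 2010], whereas *composing* trains it on the output. A composition moves points within one space and can be read as transportation. A stack passes through spaces of arbitrary dimension.

Sonoda and Murata [2016, Theorem 3.1] connected the two. They apply the decoders of a stack in reverse order and state that the result is a composition of DAEs in the ground space, provided that all encoders and decoders are injective on the relevant images of the data. The proviso is serious, because a decoder is typically a linear map from a wide layer to a narrower one. We ask what remains true without it.

For data $q$ and Gaussian noise of variance $\tau$, the optimal DAE is [Alain and Bengio, 2014]

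$$z\mapsto\frac{\int y\,\exp(-|z-y|^2/2\tau)\,q(dy)}{\int \exp(-|z-y|^2/2\tau)\,q(dy)}.\tag{1}$$

Our answer rests on two properties of this formula. First, it is an average, so it commutes with linear decoders. A decoded stack is therefore the mean of a Markov chain on the original data. Second, distinct starting points give this chain distinct laws, even when the means agree. A few more averages, and in a precise sense only one, separate the points that the decoders have merged. This yields a decoding theorem with no injectivity hypothesis (Theorem 3.1).

The same chain tells us which maps a stack can decode to (Theorem 4.1), why extra coordinates are necessary (Proposition 4.3), and what happens at infinite depth (Theorem 5.2).

### 1.1 Related Work

The closest results are the theorem above and its journal version [Sonoda and Murata, 2019], which retains an injectivity hypothesis. We know of no version without one.

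A composition of DAEs is the blurring mean shift [Cheng, 1995], whose description by stochastic matrices is well known [Carreira-Perpiñán, 2006]. Our Markov operators are those of diffusion maps, and the generator in Theorem 5.2 is their familiar small-bandwidth limit [Coifman and Lafon, 2006]. Marshall and Hirn [2018] studied products of such operators, and Reddy [2026] attached one to each layer of a network as a diagnostic.

The counts $2m+1$ and $m+1$ come from embedding theory [Sauer et al., 1991; Barański et al., 2020]. We borrow the covering and Fubini argument of the latter paper, and the use of generic analytic units follows Amir et al. [2023]. Extra coordinates also appear in augmented neural ODEs [Dupont et al., 2019]. Our difficulty is that they can be chosen only once, at the input. Afterwards every layer averages them, with weights dictated by the stack.

Section 5 uses random Fourier features [Rahimi and Recht, 2007] and the link between compositional kernels and branching processes [Liang and Tran-Bach, 2022]. For the loss of input information in deep untrained networks, see Schoenholz et al. [2017].

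## 2 Preliminaries

The data distribution $p$ is a Borel probability measure on $\mathbb R^m$ with support $M$. Except in Section 5, $M$ is compact. No density is required. We write $f_\sharp p$ for a pushforward, $\mathcal H^r$ for Hausdorff measure ($\mathcal H^0$ counts points), and $\pi$ for the projection onto the first $m$ coordinates.

Fix a nonconstant real-analytic activation $\eta:\mathbb R\to[-1,1]$, such as $\tanh$. For $\theta=(a,b)\in\mathbb R^{m+1}$, let $\eta_\theta(x):=\eta(a\cdot x-b)$.

### 2.1 Kernel Denoising Autoencoder

Let $q$ be a distribution on $\mathbb R^d$, and let $\zeta$ be a Borel map from a set of full $q$-measure to a separable Hilbert space. The *kernel DAE* trained for $q$ with feature $\zeta$ is

$$\Phi(u;q,\zeta):=\frac{\int v\,w^\zeta(u,v)\,q(dv)}{\int w^\zeta(u,v)\,q(dv)},\qquad w^\zeta(u,v):=\exp\big(-|\zeta(u)-\zeta(v)|^2/2\big).\tag{2}$$

The choice $\zeta(u)=u/\sqrt\tau$ gives the ordinary DAE (1), and an invertible linear $\zeta$ gives anisotropic Gaussian noise. In general, (2) is the Bayes optimal denoiser for the following corruption of $V\sim q$: draw an independent $U\sim q$, report it with probability $w^\zeta(U,V)$, and otherwise report a blank.

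We use (2) in place of the heat-kernel DAE of Sonoda and Murata [2016, Section 2.3]. Section 4 explains why this change is forced.

### 2.2 Stacked Denoising Autoencoder

A *stack*, of finite or infinite depth, consists of separable Hilbert spaces $H^0=\mathbb R^m,H^1,\dots$, locally Lipschitz encoders $h^\ell:H^\ell\to H^{\ell+1}$, and continuous affine decoders $k^\ell:H^{\ell+1}\to H^\ell$. Put

$$Z^\ell:=h^{\ell-1}\circ\cdots\circ h^0,\qquad F_\ell:=k^0\circ\cdots\circ k^{\ell-1}\circ Z^\ell,\qquad Z^0=F_0=\mathrm{Id}.$$

As in the original theorem, training is exact: $k^\ell\circ h^\ell=\Phi^\ell$, where $\Phi^\ell$ is (1) for $q=Z^\ell_\sharp p$ and some $\tau_\ell>0$. We call $F_\ell$ the *decoded stack*. Its coincidence sets are

$$C_\ell:=\{(x,y)\in M^2:x\ne y,\ F_\ell(x)=F_\ell(y)\},\qquad C_\ell(x):=\{y:(x,y)\in C_\ell\}.$$

### 2.3 Markov Operators

For a feature $\zeta$ on $M$, define

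$$P^\zeta f(x):=\frac{\int f(y)\,w^\zeta(x,y)\,p(dy)}{\int w^\zeta(x,y)\,p(dy)}.$$

For $\zeta=Z^\ell/\sqrt{\tau_\ell}$, we denote the operator, kernel and denominator by $P_\ell$, $w_\ell$ and $D_\ell$. Set $Q_\ell:=P_{\ell-1}\cdots P_0$, with $Q_0$ the identity. These operators act on measures from the right and do not increase the supremum norm. Since $w_\ell$ is Lipschitz and bounded below on $M^2$, $P_\ell$ maps bounded functions boundedly to Lipschitz functions.

### 2.4 Composition of Denoising Autoencoders

Let $\Gamma_0:M\to\mathbb R^d$ be continuous, and let $A\subset M$ be a Borel set with $p(A)=1$. Consider on $A$ the recursion

$$\Psi_\ell:=\Phi\big(\,\cdot\,;\ \Gamma_{\ell\sharp}p,\ \tau_\ell^{-1/2}Z^\ell\circ\Gamma_\ell^{-1}\big),\qquad\Gamma_{\ell+1}:=\Psi_\ell\circ\Gamma_\ell.\tag{3}$$

Each $\Psi_\ell$ is a DAE in $\mathbb R^d$, trained for the output of its predecessors, with the kernel of the $\ell$-th layer. We say that $\Gamma_0$ *decodes the stack on $A$* if every $\Gamma_\ell$ is injective on $A$.

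## 3 Decoding Arbitrary Stacked Denoising Autoencoders

### 3.1 Decoding

**Theorem 3.1.** *Consider any stack. Each statement below holds for Lebesgue almost every choice of the parameters $\theta_i$.*

*(i) Let $r\ge0$ and $\Gamma_0(x)=(x,\eta_{\theta_1}(x),\dots,\eta_{\theta_r}(x))$.*

- *If $\mathcal H^r(C_\ell(x))=0$ for all $\ell$ and $p$-almost all $x$, then $\Gamma_0$ decodes the stack on a set $A$ of full measure. This condition always holds for $r=m+1$.*
- *If $\mathcal H^r(C_\ell)=0$ for all $\ell$, then one can take $A=M$. This condition always holds for $r=2m+1$.*

*In both cases, for every $\ell$, we have on $A$*

$$(k^0\circ\cdots\circ k^{\ell})\circ(h^{\ell}\circ\cdots\circ h^0)=\pi\circ\Psi_{\ell}\circ\cdots\circ\Psi_0\circ\Gamma_0.\tag{4}$$

*(ii) Let $\varepsilon>0$ and $\Gamma_0(x)=(x,0)+\varepsilon(\eta_{\theta_1}(x),\dots,\eta_{\theta_d}(x))$. If $d=m+1$, then $\Gamma_0$ decodes the stack on a set of full measure. If $d=2m+1$, it does so on $M$. The two sides of (4) differ there by at most $\varepsilon\sqrt m$, uniformly in $\ell$.*

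The hypotheses of Sonoda and Murata make every $C_\ell$ empty, so their setting is the case $r=0$ of (i). If the fibers of the $F_\ell$ are merely countable, one extra unit gives the exact identity (4) almost everywhere.

**Proof.** We use Lemmas 3.2–3.5 below. By Lemma 3.3, it suffices to make every $Q_\ell\Gamma_0$ injective on $A$. Then (4) and the error bound follow from Lemma 3.2, because

$$\pi Q_\ell\Gamma_0-F_\ell=Q_\ell(\pi\Gamma_0-\mathrm{Id}).$$

The case $r=0$ is immediate, so we exclude it.

Fix $\ell$. For $\xi=(x,y)\in M^2$ with $x\neq y$, put $\nu_\xi:=(\delta_x-\delta_y)Q_\ell$. This measure has total mass zero, and it is nonzero by Lemma 3.4. Let

$$f(\xi,\theta):=\int\eta_\theta\,d\nu_\xi .$$

Since $M$ is compact, $f$ is analytic in $\theta$. Its $\theta$-derivatives are locally Lipschitz in $(\xi,\theta)$ by Section 2.3.

Moreover, $f(\xi,\cdot)$ is not constant. Otherwise, differentiating at $a=0$ as in Leshno et al. [1993] would give

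$$\eta^{(|\alpha|)}(-b)\int z^\alpha\,\nu_\xi(dz)=0\qquad\text{for all }b\text{ and }|\alpha|\ge1.$$

As $\eta$ is not a polynomial, all moments of $\nu_\xi$ would vanish, forcing $\nu_\xi=0$.

In (i), the equality $Q_\ell\Gamma_0(x)=Q_\ell\Gamma_0(y)$ means that $\xi\in C_\ell$ and $f(\xi,\theta_i)=0$ for all $i\le r$. In (ii), it means that

$$\big(F_\ell(x)-F_\ell(y),\,0\big)_i+\varepsilon f(\xi,\theta_i)=0\qquad\text{for all }i\le d.$$

For the statements with $A=M$, apply Lemma 3.5 to $S=C_\ell$ in (i). In (ii), apply it to the set of all pairs of distinct points, which is $\mathcal H^{2m+1}$-null. Then take the union of the exceptional sets over $\ell$.

For the remaining statements, let $B$ be the set of $(x,(\theta_i)_i)$ such that $Q_\ell\Gamma_0(x)=Q_\ell\Gamma_0(y)$ for some $\ell$ and some $y\in M\setminus\{x\}$. It is a projection of a $\sigma$-compact set, hence Borel. Apply Lemma 3.5 to $\{x\}\times C_\ell(x)$ in (i), and to the $\mathcal H^{m+1}$-null set $\{x\}\times(M\setminus\{x\})$ in (ii). This shows that the section of $B$ at $p$-almost every $x$ is Lebesgue null. By Fubini's theorem, its section at almost every $(\theta_i)_i$ is $p$-null. Let $A$ be the complement of that section. ∎

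### 3.2 Conjugacy

The four lemmas are proved in Appendix A. The first two reduce stacking and composing to the same operators.

**Lemma 3.2.** *For every stack, $F_\ell=Q_\ell\,\mathrm{Id}$.*

**Lemma 3.3.** *The map $\Gamma_0$ decodes the stack on $A$ if and only if every $Q_\ell\Gamma_0$ is injective on $A$. In that case, $\Gamma_\ell=Q_\ell\Gamma_0$ on $A$.*

The next lemma replaces the injectivity hypothesis.

**Lemma 3.4.** *Every $Z^\ell$ is injective on $M$. The map $\nu\mapsto\nu Q_\ell$ is injective on finite signed measures on $M$.*

Consequently, whenever $\Gamma_0$ decodes the stack, the bijections $\chi_\ell:=\Gamma_\ell\circ(Z^\ell)^{-1}$ from $Z^\ell(A)$ to $\Gamma_\ell(A)$ satisfy

$$\chi_{\ell+1}\circ h^\ell=\Psi_\ell\circ\chi_\ell.$$

Thus the encoders themselves are conjugate to the DAEs $\Psi_\ell$. When $A=M$, compactness makes the $\chi_\ell$ homeomorphisms.

**Lemma 3.5.** *Let $r\ge1$, and let $S$ be a subset of a Euclidean space with $\mathcal H^r(S)=0$. Let $f_1,\dots,f_r:S\times\mathbb R^n\to\mathbb R$. Assume that each $f_i(\xi,\cdot)$ is analytic and not identically zero, and that all $\partial_\theta^\alpha f_i$ are locally Lipschitz. Then, for almost every $(\theta_1,\dots,\theta_r)$, no $\xi\in S$ satisfies $f_i(\xi,\theta_i)=0$ for all $i$.*

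## 4 Three Layers Reach the Whole Convex Hull

Training determines $k^\ell\circ h^\ell$ but not $h^\ell$. The following theorem measures how much freedom this leaves. See Appendix B for the proofs of this section.

**Theorem 4.1.** *Let $p$ have no atoms, fix the variances $\tau_\ell$, and let $\Gamma_0:M\to\mathbb R^d$ be continuous and nonconstant. Let $K$ be the convex hull of $(P_0\Gamma_0)(M)$. Let $\mathcal F_L$ be the set of maps $Q_L\Gamma_0$ obtained from stacks with finite-dimensional hidden spaces.*

*(a) The $L^1(p)$-closure of $\mathcal F_2$ consists of all measurable maps $M\to K$.*

*(b) For every $L\ge3$, the uniform closure of $\mathcal F_L$ consists of all continuous maps $M\to K$.*

*(c) Statement (b) fails for $L=2$.*

For $\Gamma_0=\mathrm{Id}$, the set $\mathcal F_L$ consists of the decoded stacks, and $K$ is the convex hull of $\Phi^0(M)$. The proof uses a converse of decoding.

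**Lemma 4.2.** *Let $\zeta_1,\dots,\zeta_{L-1}$ be locally Lipschitz maps from $\mathbb R^m$ to Euclidean spaces. There are stacks of depth $L$, with finite-dimensional hidden spaces and prescribed variances, for which $P_1,\dots,P_{L-1}$ are arbitrarily close to $P^{\zeta_1},\dots,P^{\zeta_{L-1}}$ in operator norm on $C(M)$. If the $\zeta_\ell$ are analytic, so are the encoders.*

In particular, any composition of $\Phi^0$ with kernel DAEs having such features is a uniform limit of decoded stacks. Indeed, one pulls each feature back by the preceding part of the composition.

The heat-kernel DAEs of Sonoda and Murata [2016, Section 2.3] are gradient maps, and gradients do not suffice. For uniform data on a cube with $m\ge2$, Theorem 4.1(a) lets the second factor $F_2\circ F_1^{-1}$ approximate in $L^1$ a map with nonzero curl.

Since $F_1=\Phi^0$ is injective, two layers always factor in $\mathbb R^m$. Three layers need not.

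**Proposition 4.3.** *Let $m\ge1$.*

*(a) For the uniform distribution on $[-1,2]^m$, there is a three-layer stack with analytic encoders, whose $F_\ell$ have finite fibers, with the following property. For every continuous $\Gamma_0:M\to\mathbb R^m$ sufficiently close to $\mathrm{Id}$ in the uniform norm, no map $\Psi$ satisfies $Q_3\Gamma_0=\Psi\circ Q_2\Gamma_0$ almost everywhere. In particular, $F_3$ is not a function of $F_2$.*

*(b) For the same data and any $\varepsilon>0$, take $d=2m$ in Theorem 3.1(ii). There are a stack and a nonempty open set of parameters for which $\Gamma_0$ does not decode on $M$.*

*(c) There are compactly supported data and a stack that no continuous map $(\mathrm{Id},\phi):M\to\mathbb R^{m+r}$ with $r<m$ decodes on a set of full measure.*

Hence both dimensions in Theorem 3.1(ii) are optimal, as is $r=1$ for countable fibers. The universal count $r=m+1$ in (i) is within one of optimal.

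## 5 Comparison of Infinitely Deep Stacks and Continuous Denoising Autoencoders

In this section, $p$ is a smooth positive density on $\mathbb R^m$ such that

$$x\cdot\nabla\log p(x)\le\beta-\alpha|x|^2\tag{5}$$

for some $\alpha,\beta>0$. Every finite mixture of nondegenerate Gaussians qualifies. All layers use the same variance $\tau$. The proofs are in Appendix C.

### 5.1 Integral Representation Randomizes the Noise Level

For $s\in(0,1]$, take at every layer the continuum of ridge units

$$h(z):=\big[(a,b)\mapsto\sqrt{2/s}\,\cos(\sqrt s\,a\cdot z-b)\big]\in L^2(\mu).$$

Under $\mu$, the coordinates of $a$ are independent standard Gaussians, and $b$ is independent and uniform on $[0,2\pi]$. Then $\langle h(z),h(z')\rangle=s^{-1}\exp(-s|z-z'|^2/2)$. Thus $h$ preserves infinitesimal distances, and $s$ measures its nonlinearity.

The decoder is $k^\ell(\int h\,d\nu):=\int\Phi^\ell d\nu$, for finite signed measures $\nu$ that integrate $\Phi^\ell$. It is well defined by Lemma A.1, is linear, and satisfies $k^\ell\circ h=\Phi^\ell$. It need not be bounded.

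**Proposition 5.1.** *For this stack, $F_\ell=Q_\ell\,\mathrm{Id}$. Let $N_0=1/(s\tau)$, and let $N_{j+1}$ given $N_j$ be Poisson with mean $N_j$. With $\rho=|x-y|^2/2\tau>0$,*

$$w_\ell(x,y)=\mathbb E\exp\big(-sN_\ell|x-y|^2/2\big)=\exp\Big(-\frac1{1/\rho+\kappa}\Big),\tag{6}$$

*where $\kappa=\kappa_\ell(\rho)$ satisfies $\ell/2\le\kappa/(s\tau)\le\ell/2+1+\log(1+\ell)$.*

The hidden kernel is therefore a mixture of Gaussian kernels in the ground space. Extinction of the branching process corresponds to erasing the input.

### 5.2 Depth Has a Critical Value

**Theorem 5.2.** *Let $\tau\to0$, with $s=s(\tau)\in(0,1]$, $L=L(\tau)\to\infty$ and $L\tau\to t\in[0,\infty)$. Put*

$$L^*:=\frac{4}{(m+2)\,s\,\tau\log(1/\tau)}.$$

*(i) If $\limsup L/L^*<1$, then $F_L\to u_t$ locally uniformly, where*

$$u_t(x):=\mathbb E[Y_t\mid Y_0=x],\qquad dY_t=\nabla\log p(Y_t)\,dt+dB_t,$$

*and $B$ is a standard Brownian motion.*

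*(ii) If $\liminf L/L^*>1$, then $F_L(x)-F_L(x')\to0$ locally uniformly in $(x,x')$.*

The limit $u_t$ is the probabilistic solution of

$$\partial_tu=\tfrac12\Delta u+\nabla\log p\cdot\nabla u,\qquad u_0=\mathrm{Id}.$$

The continuous DAE of Sonoda and Murata has the same initial velocity, but it transports $p$ by the backward heat equation. The two differ already for $\mathcal N(0,\sigma^2)$, where $u_t(x)=e^{-t/\sigma^2}x$ and the continuous DAE is $\sqrt{1-2t/\sigma^2}\,x$.

For $s=c/\log(1/\tau)$, the stack follows $u_t$ until time $4/(c(m+2))$ and then collapses. For fixed $s$, it has collapsed at every positive time.

## 6 Discussions

We replaced the injectivity hypothesis of the decoding theorem by a small enlargement of the ground space, and showed that some enlargement is unavoidable.

Several limitations remain. Training is exact, as in the original theorem. Lemma 3.4 uses compact support, although Lemma 3.2 and the case $r=0$ of Theorem 3.1 do not. Almost-everywhere decoding guarantees only Borel features. For exact decoding, we have not determined whether the worst case needs $m$ or $m+1$ extra coordinates, nor the optimal number when $A=M$.

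As for what deep layers represent, a decoded layer is the mean of a Markov chain on the data. Almost surely, $m+1$ averages along this chain determine the entire code, however wide it is. As for the benefit of depth, three layers with unrestricted encoders already approximate everything that more layers can. With the encoders of Section 5, depth plays the role of diffusion time, up to the critical value $L^*$.

## A Proofs for Decoding

We need the following classical fact.

**Lemma A.1.** *If $\nu$ is a nonzero finite signed measure on a separable Hilbert space, then $\iint\exp(-|z-z'|^2/2)\,d\nu\,d\nu>0$.*

**Proof.** Put $\nu'=e^{-|z|^2/2}\nu$. Expanding $\exp\langle z,z'\rangle$ turns the integral into $\sum_n\|\int z^{\otimes n}d\nu'\|^2/n!$. If this vanishes, so do all moments of $\nu'$. Expanding $\exp(i\langle u,z\rangle)$ then shows that the Fourier transform of $\nu'$ vanishes, so $\nu'=0$. The Gaussian factor justifies both expansions. ∎

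### A.1 Proof of Lemma 3.2

By (1), $\Phi^\ell\circ Z^\ell=P_\ell Z^\ell$. The continuous affine map $k:=k^0\circ\cdots\circ k^{\ell-1}$ commutes with averages. Hence

$$F_{\ell+1}=k\circ\Phi^\ell\circ Z^\ell=k\circ(P_\ell Z^\ell)=P_\ell F_\ell.\qquad∎$$

### A.2 Proof of Lemma 3.3

Suppose that $\Gamma_\ell=Q_\ell\Gamma_0$ on $A$ and that it is injective there. By the Lusin–Souslin theorem, its image and its inverse are Borel, so $\Psi_\ell$ is defined. Substituting $u=\Gamma_\ell(x)$ and $v=\Gamma_\ell(y)$ in (2) gives $\Psi_\ell\circ\Gamma_\ell=P_\ell Q_\ell\Gamma_0$ on $A$. Both implications follow by induction. ∎

### A.3 Proof of Lemma 3.4

Let $z\ne z'$ lie in $Z^\ell(M)$, the support of $Z^\ell_\sharp p$, and put $v=z'-z$. Differentiating (1) gives

$$\frac{d}{dt}\langle v,\Phi^\ell(z+tv)\rangle=\tau_\ell^{-1}\operatorname{Var}\langle v,Y\rangle,$$

where the law of $Y$ is $Z^\ell_\sharp p$ reweighted by a positive Gaussian factor. Its support contains $z$ and $z'$, so the variance is positive. Thus $k^\ell\circ h^\ell$, and therefore $h^\ell$, is injective on $Z^\ell(M)$. By induction, every $Z^\ell$ is a homeomorphism of $M$ onto its image.

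Now suppose that $\nu P_\ell=0$, and put $\sigma=\nu/D_\ell$, which is a finite signed measure. The $p$-density of $\nu P_\ell$ is $y\mapsto\int w_\ell(x,y)\,\sigma(dx)$. It is continuous, so it vanishes on all of $M$. Hence $\iint w_\ell\,d\sigma\,d\sigma=0$. Lemma A.1 gives $Z^\ell_\sharp\sigma=0$, and so $\nu=0$. Finally, $Q_\ell$ is a product of such injective operators. ∎

### A.4 Proof of Lemma 3.5

Consider a common zero $(\xi,\theta_1,\dots,\theta_r)$. By analyticity, there are a multi-index $\alpha_i$ and a direction $j_i$ such that $u_i:=\partial_\theta^{\alpha_i}f_i$ vanishes at $(\xi,\theta_i)$ while $\partial_{j_i}u_i$ does not. There are countably many types $(\alpha_i,j_i)_i$, so we fix one.

The zeros of this type are covered by countably many neighborhoods $S'\times B_1\times\cdots\times B_r$, with cubes $B_i$, on each of which the $u_i$ are Lipschitz and the $|\partial_{j_i}u_i|$ are bounded away from zero. Fix one neighborhood.

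Given $\delta>0$, cover $S'$ by nonempty subsets $S_k$ with diameters $\rho_k$ such that $\sum_k\rho_k^r<\delta$. Pick $\xi_k\in S_k$. If $u_i(\xi,\theta_i)=0$ for some $\xi\in S_k$, then $|u_i(\xi_k,\theta_i)|\le C\rho_k$. By the derivative bound in the direction $j_i$, this confines $\theta_i$ to a subset of $B_i$ of measure at most $C'\rho_k$. The exceptional parameters therefore have outer measure at most $\sum_k(C'\rho_k)^r\le C'^r\delta$. Let $\delta\to0$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

Put $R_0=\mathrm{Id}$ and $\zeta_L=0$. Define successively

$$h^\ell(z):=\big(\varepsilon_\ell\Phi^\ell(z),\ \varepsilon_\ell R_\ell z,\ \sqrt{\tau_{\ell+1}}\,\zeta_{\ell+1}(R_\ell z)\big).$$

Let $k^\ell$ and $R_{\ell+1}$ extract the first and second block, respectively, and divide by $\varepsilon_\ell$. Then $k^\ell\circ h^\ell=\Phi^\ell$ and $R_\ell Z^\ell=\mathrm{Id}$. With the earlier layers fixed, $w_{\ell+1}\to w^{\zeta_{\ell+1}}$ uniformly on $M^2$ as $\varepsilon_\ell\to0$. The limit kernel is bounded below, so the operators converge. Each $\Phi^\ell$ is analytic, which gives the last claim. ∎

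### B.2 Proof of Theorem 4.1

Put $f=P_0\Gamma_0$. Every later operator averages, so all the maps in question take values in the compact set $K$.

**(a)** The construction creates points that are nearest neighbors of almost all others, like the hubs of Radovanović et al. [2010]. It suffices to approximate

$$G(x)=\sum_{j=1}^N\lambda_j(x)f(x_j),$$

where the $x_j\in M$ are distinct and $\lambda$ is a simple function with values in the strictly positive probability vectors.

Given $\delta>0$, choose disjoint sets $S_j$ of the same positive mass, at most $\delta/N$, on which $|f-f(x_j)|\le\delta$. Given $R$, partition the rest of $M$ into finitely many cells $A_i$ of mass at most $e^{-R^2}$, on each of which $\lambda$ is constant. Both steps are possible because $p$ has no atoms. With orthonormal vectors $u_j,v_i$, define

$$\zeta=u_j\ \text{ on }S_j,\qquad \zeta=c_i+Rv_i\ \text{ on }A_i,\qquad c_i:=\sum_j(\log\lambda_j|_{A_i})\,u_j.$$

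For $x\in A_i$ and $y\in S_j$,

$$w^\zeta(x,y)=\lambda_j(x)\exp\big(-(R^2+|c_i|^2+1)/2\big),$$

and $|c_i|$ is bounded independently of $R$. On the other hand, all the cells together, including $A_i$, contribute at most $2e^{-R^2}$ to the denominator of $P^\zeta f(x)$. For large $R$, we thus have $|P^\zeta f-G|\le2\delta$ outside $\bigcup_jS_j$, which has mass at most $\delta$.

Approximate $\zeta$ almost everywhere by uniformly bounded smooth maps. Dominated convergence and Lemma 4.2 complete the proof.

**(b)** Let $G:M\to K$ be continuous, and put $P=P^{\lambda\mathrm{Id}}$. Balls of a fixed radius centered in $M$ have mass bounded below, so $PG\to G$ uniformly as $\lambda\to\infty$. For fixed $\lambda$, $P$ is bounded from $L^1(p)$ to $C(M)$. Therefore

$$\|P^{L-2}P^\zeta f-G\|_\infty\le C_\lambda\|P^\zeta f-G\|_{L^1(p)}+(L-2)\|PG-G\|_\infty.$$

Choose first $\lambda$, then a smooth $\zeta$ as in (a), and apply Lemma 4.2.

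**(c)** By Lemma A.1, $P_0$ is injective on $C(M)$, so $f$ is nonconstant. Take an affine functional $\psi$ such that $\phi=\psi\circ f$ has minimum $-1$ and maximum $1$. The sets $A_\pm=\{\pm\phi\ge1/2\}$ have positive mass. There is a continuous $G:M\to K$, with values in a segment, such that $\psi\circ G=\mp1$ on $A_\pm$.

Suppose that $\|P_1\phi-\psi\circ G\|_\infty<1/4$. For $x\in A_+$, Markov's inequality gives

$$P_1(x,M\setminus A_-)\le2P_1(1+\phi)(x)<1/2,$$

and the symmetric bound holds on $A_-$. Hence $u=1_{A_+}-1_{A_-}$ satisfies

$$\iint u(x)u(y)w_1(x,y)\,p(dx)\,p(dy)=\int D_1\,u\,P_1u\,dp<0.$$

This contradicts Lemma A.1. ∎

### B.3 Proof of Proposition 4.3

The map (1) acts factor by factor on a product measure. Hence the $m$-fold product of a stack on the line is a stack for the product data.

**(a)** Start with the uniform distribution on $[-1,2]$, for which $\Phi^0$ is strictly increasing. Put

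$$g_2=P^{\lambda\cos}\Phi^0,\qquad g_3=P^{\mathrm{Id}}g_2.$$

These formulas define analytic functions on $\mathbb R$, and $g_2$ is even.

In $[-1,2]$, the cosine takes the value $\cos2$ only at $2$, and the value $\cos1$ only at $\pm1$. As $\lambda\to\infty$, it follows that $g_2(2)\to\Phi^0(2)$ and $\limsup g_2(-1)\le\Phi^0(1)$. Fix $\lambda$ with $g_2(2)>g_2(-1)$. These two values are the limits of $g_3$ at $+\infty$ and $-\infty$, so $g_3$ is not even.

By analyticity, some $x_0\in(0,1)$ has $g_2'(x_0)\ne0$ and $g_3(x_0)\ne g_3(-x_0)$. Choose a small closed interval $I$ around $x_0$ on which $g_2$ is strictly monotone and for which $g_3(I)\cap g_3(-I)=\emptyset$. Let $J$ be a nondegenerate closed interval in the interior of $g_2(I)$.

Lemma 4.2 gives an analytic stack with $F_2,F_3$ close to $g_2,g_3$. Its decoded maps are nonconstant and analytic, so they have finite fibers in $[-1,2]$. Take the $m$-fold product, and put $G_\ell=Q_\ell\Gamma_0$, so that $\|G_\ell-F_\ell\|_\infty\le\|\Gamma_0-\mathrm{Id}\|_\infty$.

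If these errors are small, the Poincaré–Miranda theorem shows that both $G_2(I^m)$ and $G_2((-I)^m)$ contain $J^m$. At the same time, $G_3(I^m)$ and $G_3((-I)^m)$ are disjoint. For any null set $N$, the image $G_2(N)$ is null, because $G_2$ is Lipschitz. A point of $J^m\setminus G_2(N)$ then has two preimages outside $N$ with different values of $G_3$.

**(b)** The moment argument in Section 3.1 shows that the $\eta_\theta$ and the constants span a dense subspace of $C(M)$. We can therefore choose parameters for which $1,x_1,\dots,x_m,\eta_{\theta_1},\dots,\eta_{\theta_{2m}}$ are linearly independent. Since $P_0$ is injective and fixes constants, $(P_0\Gamma_0)(M)$ lies in no hyperplane. Thus $K$ contains a cube $c+[-\delta,\delta]^{2m}$.

Take disjoint closed cubes $U,U'\subset M$. Let $G:M\to K$ be continuous and map them affinely onto $c+[-\delta,\delta]^m\times\{0\}$ and $c+\{0\}\times[-\delta,\delta]^m$. If $\widetilde G$ is continuous and $\|\widetilde G-G\|_\infty<\delta/2$, then $\widetilde G(x)-\widetilde G(y)$ has a zero on $U\times U'$ by the Poincaré–Miranda theorem. Theorem 4.1(b) supplies a stack for which $\widetilde G=Q_3\Gamma_0$ satisfies this inequality. The inequality persists for nearby parameters.

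**(c)** On the line, let $U=[-1/2,1/2]$, $\tau_0=\tau_1=1$, and

$$p_\epsilon=\tfrac{1-\epsilon}2(\delta_{-1}+\delta_1)+\epsilon\,\mathrm{Unif}(U).$$

Let $\Phi_\epsilon$ be its DAE. Take $h^0=(\Phi_\epsilon,g)$, where $g$ is $C^1$ with $g(\pm1)=\pm1$, and let $k^0$ be the first coordinate. Take $h^1=\Phi^1$ and $k^1=\mathrm{Id}$. The numerator of $F_2$ on $U$ is

$$\mathcal G(\epsilon,g)(x)=\int\Phi_\epsilon(y)\exp\big(-|h^0(x)-h^0(y)|^2/2\big)\,p_\epsilon(dy).$$

For $\epsilon$ near zero, this formula defines a continuously differentiable map of $(\epsilon,g|_U)\in\mathbb R\times C^1(U)$ into $C^1(U)$. With $c=\tanh1$,

$$\mathcal G(0,g)(x)=c\exp\big(-(|h^0(x)|^2+c^2+1)/2\big)\sinh\big(c\tanh x+g(x)\big).$$

This vanishes at $g=-c\tanh$, where its derivative in $g$ is multiplication by a positive $C^1$ function. The implicit function theorem gives $\epsilon>0$ and $g$ such that $F_2=0$ on $U$.

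For the product stack, $F_2=0$ on $U^m$, and $Q_2\phi:U^m\to\mathbb R^r$ is $C^1$. If $r<m$, the constant rank theorem gives a chart in which $Q_2\phi$ is independent of one coordinate. By Fubini's theorem, $(F_2,Q_2\phi)$ is injective on no set of full measure. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

Let $T(u)=1-e^{-u}$. The encoder satisfies $\frac s2|h(z)-h(z')|^2=T(\frac s2|z-z'|^2)$. Hence

$$w_\ell=\exp\big(-T^{\circ\ell}(s\tau\rho)/(s\tau)\big).$$

The first equality in (6) follows from $\mathbb Ee^{-uN_{j+1}}=\mathbb Ee^{-T(u)N_j}$.

The bounds $0\le\coth v-1/v\le\min(1,v/3)$ give

$$\frac12\le\frac1{T(u)}-\frac1u\le\frac12+\min\Big(\frac12,\frac u{12}\Big).$$

The lower bound implies $T^{\circ j}(u)\le2/j$. Summing both bounds along the orbit proves the estimate for $\kappa$.

Next we bound second moments. Integrating (5) along rays shows that $p$ is bounded and has Gaussian tails. Let $Y$ have density $q\propto\exp(-\lambda|y-x|^2/2)p(y)$, with $\lambda\ge0$. Integrating $\nabla\cdot(yq)$ over large balls gives

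$$\lambda\,\mathbb E[Y\cdot(Y-x)]\le m+\beta-\alpha\,\mathbb E|Y|^2.$$

Since $2Y\cdot(Y-x)\ge|Y|^2-|x|^2$, we obtain $\mathbb E|Y|^2\le\max(|x|^2,R^2)$, where $R^2=(m+\beta)/\alpha$. By (6), $P_\ell(x,\cdot)$ is a mixture of such laws. Thus

$$\int|y|^2P_\ell(x,dy)\le\max(|x|^2,R^2).\tag{7}$$

Finally, for a probability measure $\nu$ with finite second moment, the definition of the decoder gives

$$k^\ell\Big(\int Z^{\ell+1}d\nu\Big)=\int Z^\ell\,d(\nu P_\ell).$$

These integrals exist by (7) and because $Z^\ell$ is bounded for $\ell\ge1$. Iterating from $\nu=\delta_x$ proves $F_\ell=Q_\ell\,\mathrm{Id}$. ∎

### C.2 Proof of Theorem 5.2

Write $\Lambda=\log(1/\tau)$ and $\gamma_*=m/2+1$, so that $s\tau\ell/2=\ell/(L^*\gamma_*\Lambda)$. Let $(X_j)$ be the chain that starts at $x$ and uses $P_{L-1},\dots,P_0$ in this order. Then $F_L(x)=\mathbb EX_L$.

**(i)** By Proposition 5.1, there is $\gamma'>\gamma_*$ such that $\kappa\le1/(\gamma'\Lambda)$ for all $\ell<L$, once $\tau$ is small. Choose $c_0$ so large that $\gamma:=(1/c_0+1/\gamma')^{-1}>\gamma_*$. By (6),

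$$w_\ell\le\tau^\gamma\quad(\rho\ge c_0\Lambda),\qquad w_\ell\le\exp\Big(-\frac{\rho}{1+c_0/\gamma'}\Big)\quad(\rho\le c_0\Lambda).$$

Moreover, $w_\ell\to e^{-\rho}$ for fixed $\rho$, uniformly in $\ell<L$.

The first region contributes $o(\tau^{m/2+1})$ to $\int|y-x|^jw_\ell(x,y)\,p(dy)$ for $0\le j\le3$. The second region is a ball about $x$ whose radius tends to zero. There we substitute $y=x+\sqrt\tau\,\xi$ and use dominated convergence. For the first moment, radial symmetry lets us replace $p(y)$ by $p(y)-p(x)$ beforehand. We obtain $D_\ell(x)=(2\pi\tau)^{m/2}(p(x)+o(1))$ and

$$\begin{aligned}
\int(y-x)\,P_\ell(x,dy)&=\tau\nabla\log p(x)+o(\tau),\\
\int(y-x)^{\otimes2}P_\ell(x,dy)&=\tau I+o(\tau),\\
\int|y-x|^3P_\ell(x,dy)&=o(\tau),
\end{aligned}\tag{8}$$

uniformly for $\ell<L$ and for $x$ in compact sets.

We use the diffusion approximation theorem [Stroock and Varadhan, 1979, Theorem 11.2.3]. It assumes that the truncated drift and covariance per unit time converge locally uniformly to continuous coefficients, that the rate of jumps above any fixed size tends to zero locally uniformly, and that the limiting martingale problem is well posed. It concludes that the interpolated chains converge in law, locally uniformly in the starting point.

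Continue our chain with $P_0$ after step $L$, and adjoin time as a coordinate to make it homogeneous. The convergence hypotheses follow from (8). The limit problem is well posed because its drift is locally Lipschitz and (5) prevents explosion. Hence $X_L$ converges in law to $Y_t$, also along convergent sequences of starting points.

Using (7) outside the ball of radius $R$ and (8) inside it, we get $\mathbb E|X_L|^2\le|x|^2+CL\tau$. The means therefore converge, locally uniformly in $x$.

**(ii)** Choose $\delta>0$ such that $L\ge(1+3\delta)L^*$ for small $\tau$. Consider the layers with

$$(1+\delta)L^*\le\ell\le(1+2\delta)L^*.$$

Since $s\le1$, there are at least $c_1/(\tau\Lambda)$ of them, for some $c_1>0$. Put $\gamma_\ell=\gamma_*L^*/\ell\le\gamma_*/(1+\delta)$.

Proposition 5.1 gives $w_\ell\ge\tau^{\gamma_\ell}$ everywhere and $w_\ell\le\tau^{\gamma_\ell-o(1)}$ for $\rho\ge\Lambda^2$, uniformly over these layers. As $p$ is bounded,

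$$\sup_xD_\ell(x)\le C(\tau\Lambda^2)^{m/2}+\tau^{\gamma_\ell-o(1)}.$$

Thus, for some $c_2>0$ and all $x$,

$$P_\ell(x,\cdot)\ge\tau^{\max(\gamma_\ell-m/2,\,0)+o(1)}\,p\ge\tau^{1-c_2}\,p.$$

Chains started at $x$ and $x'$ can therefore be coupled so that they differ at step $L$ with probability at most $\exp(-c_1\tau^{-c_2}/\Lambda)$. By (7), $\mathbb E|X_L|^2\le|x|^2+R^2L$. The Cauchy–Schwarz inequality gives

$$|F_L(x)-F_L(x')|^2\le2\big(|x|^2+|x'|^2+2R^2L\big)\exp(-c_1\tau^{-c_2}/\Lambda).$$

This tends to zero because $L=O(1/\tau)$. ∎
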